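\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{defn}{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\G}{\mathcal G}
\newcommand{\V}{\mathcal V}
\newcommand{\B}{\mathcal B}
\newcommand{\Nb}{\mathcal N}
\newcommand{\X}{\mathbf X}
\newcommand{\Y}{\mathbf Y}
\newcommand{\Sb}{\mathbf S}
\newcommand{\Tb}{\mathbf T}
\newcommand{\x}{\mathbf x}
\newcommand{\y}{\mathbf y}
\newcommand{\z}{\mathbf z}
\newcommand{\rb}{\mathbf r}
\newcommand{\ab}{\mathbf a}
\newcommand{\lms}{\{\!\!\{}
\newcommand{\rms}{\}\!\!\}}
\newcommand{\SEL}{\textup{\texttt{SEL}}}
\newcommand{\RED}{\textup{\texttt{RED}}}
\newcommand{\CON}{\textup{\texttt{CON}}}

\title{The expressive power of lossy pooling in Graph Neural Networks}
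\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A pooling layer in a Graph Neural Network (GNN) is expressive if it keeps apart the graphs that the
preceding layers have separated. Bianchi and Lachi proved that a linear pooling layer is expressive when
every node enters the supernodes with the same total weight. This excludes Top-$k$ and all other operators
that drop or reweight nodes. We show that the requirement can be traded for message-passing (MP) depth,
and we determine the trade-off up to a constant factor. If $D\ge1$ nodes have arbitrary weights and the
connected components have diameter at most $\Delta\ge2$, then $\Theta(\Delta\log(2+D/\Delta))$ additional
MP layers are sufficient and, in the worst case, necessary. The weights only need to have the same nonzero
average on each component. On connected graphs with equally many nodes, no condition on the selection is
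left: one arbitrary node of each graph is enough to tell them apart. The results cover continuous node
features. We also characterize exactly which total weights on the components guarantee that two graphs can
be kept apart.
\end{abstract}

\section{Introduction}
The expressive power of a Graph Neural Network (GNN) is commonly measured by the pairs of graphs that it
distinguishes. For a stack of message-passing (MP) layers followed by a sum, this power is at best that of
the Weisfeiler--Leman (WL) test, and the bound is attained~\cite{xu,morris}. Hierarchical GNNs also contain
pooling layers, which replace the graph by a smaller one and may erase a difference that the MP layers have
found.

Bianchi and Lachi~\cite[Th.~1]{bl} gave three conditions under which this does not happen: the node
features of the two graphs have different sums, all rows of the cluster assignment matrix $\Sb$ have the
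same positive sum, and the pooled features are $\Sb^\top\X$. They noted that the conditions are not
necessary, and that the first one is not guaranteed for continuous features. Lachi et
al.~\cite{lachi23,lachi25} observed that it is enough for selection and reduction to be jointly injective on
multisets, and showed that pooling can also separate graphs that the WL test does not. Sbicego et
al.~\cite{sbicego} went further in the second direction by processing the subgraphs inside the clusters.
These preservation guarantees do not reach operators that discard nodes, since those have unequal row sums
and are not injective on multisets.

Message passing can protect information against such an operator by spreading it over many nodes. The
theory of anonymous networks indicates that about $2n$ rounds do this on connected graphs with $n$
nodes~\cite{norris,kv,dlv}. That depth is linear in the size of the graph, even if the diameter is small or
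only one node is discarded. We find the right depth in terms of the diameter $\Delta$ and of the number $D$
of nodes that violate the row-sum condition. We prove the following.
\begin{itemize}
\item The row-sum condition is needed only on average over each connected component, if
$O(\Delta\log(2+D/\Delta))$ MP layers are added before pooling (Th.~\ref{thm:main}). This depth does not
depend on the size of the graphs. The case $D=0$ needs no additional MP layer and is the setting
of~\cite{bl}.
\item On connected graphs with $n$ nodes, $O(\Delta\log(2+n/\Delta))$ additional layers make every selection
rule expressive, with linear as well as max-type reductions (Cor.~\ref{cor:any}). This includes all the
operators listed as non-expressive in~\cite{bl}.
\item The depth is optimal up to an absolute constant, for all $\Delta\ge2$ and $D\ge1$ and for layers of any
width (Th.~\ref{thm:lower}). For unlimited depth, we give a necessary and sufficient condition on the total
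weights of the components (Th.~\ref{thm:iff}).
\end{itemize}

\section{Background}

\subsection{Graph neural networks}
Graphs $\G=(\V,\mathcal E)$ are finite, nonempty, simple and undirected. A node $v$ has neighborhood
$\Nb(v)$ and a feature vector $\x_v\in\R^F$. An MP layer is an update
\begin{equation}\label{eq:mp}
\z^{l}_v=f^{l}\big(\z^{l-1}_v,\lms \z^{l-1}_u: u\in\Nb(v)\rms\big),
\end{equation}
where $f^l$ is any function and $\lms\cdot\rms$ denotes a multiset. A \emph{block of $R\ge0$ MP layers} is a
node-wise map $\x_v\mapsto\z_v^0$ followed by $R$ such updates. Our concrete example is the Graph
Isomorphism Network (GIN)~\cite{xu} of width $H$, in the form
\begin{equation}\label{eq:gin}
\z_v^0=\sigma(\mathbf W^0\x_v+\mathbf b^0),\qquad
\z_v^l=\sigma\Big(\mathbf W^l\Big(\tfrac32\z_v^{l-1}+\sum_{u\in\Nb(v)}\z_u^{l-1}\Big)+\mathbf b^l\Big),
\qquad \z_v^l\in\R^H .
\end{equation}

\subsection{Expressive power of message passing}\label{sec:wl}
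The WL colors of a graph with features are $c^0(v)=\x_v$ and
$c^{t+1}(v)=(c^t(v),\lms c^t(u):u\in\Nb(v)\rms)$. We never rename colors, so they can be compared across
graphs. Two graphs are WL-distinguishable if their multisets of colors differ at some round. Three standard
facts follow by induction.
\begin{itemize}
\item[(F1)] The color $c^{t+j}(v)$ determines $c^t(v)$ and the set of round-$t$ colors within distance $j$
of $v$.
\item[(F2)] The output at $v$ of a block of $t$ MP layers is a function of $c^t(v)$.
\item[(F3)] If rounds $t$ and $t+1$ induce the same partition of the nodes, so do all later rounds.
\end{itemize}
For a set $A$ of nodes, the \emph{histogram} $h(A)$ records how many nodes of $A$ have each round-$0$
color. We call $h(A)/|A|$ the \emph{feature distribution} of $A$.

The closest earlier results concern what a single node can learn. Following Angluin~\cite{angluin} and
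Norris~\cite{norris}, Krebs and Verbitsky~\cite{kv} showed that connected graphs with at most $n$ nodes and
no common cover share no color from round $2n-1$ on, and that $2n-16\sqrt n$ rounds may be too few. Di Luna
and Viglietta~\cite{dlv,viglietta} compute the feature distribution at every node in $2n-2$ rounds, even in
dynamic networks. For graphs with port numbers, Hendrickx~\cite{hendrickx} proved that the analogous
refinement stabilizes in $O(\Delta+\Delta\log(n/\Delta))$ rounds, which is tight~\cite{dkp}. Our bound has a
similar form, but it cannot be obtained from stabilization. MP layers have no port numbers, and a path with
an extra node adjacent to all others has diameter $2$ and takes about $n/2$ rounds to stabilize.

\subsection{Graph pooling operators}
We describe a pooling operator by its selection, reduction and connection functions \SEL, \RED{} and
\CON~\cite{src}. The first returns an assignment matrix $\Sb\in\R^{N\times K}$ from $N$ nodes to $K\ge1$
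supernodes, and the second returns the pooled features $\X_P$, with rows $\x_{P_j}$. The third builds the
pooled edges and is arbitrary throughout. We allow $\Sb$ to be random, to have negative entries, and to
depend on the features in any way.

The \emph{weight} of a node is the sum of its row of $\Sb$. Two assignment matrices have \emph{defect at
most $D$} if there is a $\kappa\neq0$ such that, in each of them, all but at most $D$ nodes have weight
$\kappa$. The matrices allowed in~\cite{bl} have defect $0$. Dropping $D$ nodes and keeping the others
unchanged gives defect at most $D$. Any two matrices with at most $n$ rows have defect at most $n$.

\section{Expressive power of lossy pooling operators}
We state the main theorem and then apply it to existing operators. Pooled graphs of different sizes are
trivially distinct, so we give both the same number $K$ of supernodes.

\subsection{Conditions for expressiveness}
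The additional MP layers must have injective sums, also when a few of the summands carry arbitrary real
coefficients.

\begin{defn}\label{def:sep}
A block of $R$ MP layers is \emph{$m$-separating} on a graph with features if the following holds for every
$w\in\R^{\V}$ with at most $m$ irrational entries: if $\sum_v w_v\z_v^R=0$, then $w$ sums to zero on every
color class of round $R$.
\end{defn}

Prop.~\ref{prop:gin} below shows that a generic GIN has this property. For integers $\Delta\ge1$ and
$D\ge1$, put
\begin{equation}\label{eq:rho}
\rho(\Delta,0)=0,\qquad
\rho(\Delta,D)=2\Delta\Big(2+\big\lceil\log_2\max\{1,D/\Delta\}\big\rceil\Big).
\end{equation}

\begin{thm}\label{thm:main}
Let $\G_1$ and $\G_2$ be graphs with $N$ and $M$ nodes, whose connected components have diameter at most
$\Delta$. Let them carry features $\X^L$ and $\Y^L$, computed by $L\ge0$ layers of any kind. Let $\X^{L+R}$
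and $\Y^{L+R}$ be the output of a further block of $R\ge\rho(\Delta,D)$ MP layers, which is $2D$-separating
on the disjoint union of the two graphs. Suppose that \SEL{} then returns matrices $\Sb\in\R^{N\times K}$ and
$\Tb\in\R^{M\times K}$ of defect at most $D$, and that:
\begin{enumerate}
\item the rows of $\X^L$ and the rows of $\Y^L$ form different multisets;
\item at least one of the following holds:
\begin{enumerate}
\item the node weights have the same average $\lambda\ne0$ on every component of both graphs;
\item both graphs are connected, $\X^L$ and $\Y^L$ have different feature distributions, and the total weight
of $\G_1$ is nonzero;
\end{enumerate}
\item \RED{} returns $\X_P=\Sb^\top\X^{L+R}$ and $\Y_P=\Tb^\top\Y^{L+R}$.
\end{enumerate}
Then $\sum_j\x_{P_j}\neq\sum_j\y_{P_j}$. In particular, no permutation of the rows turns $\Y_P$ into $\X_P$.
\end{thm}

The proof is in Appendix~\ref{apx:main}. Its idea is that any one color class can collect the histogram of
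its component in $2\Delta$ rounds. If two components have the same colors but different feature
distributions, the nodes of a class cannot all collect the same thing, so every class splits. The number of
colors therefore doubles every $2\Delta$ rounds. Once it exceeds $2D$, some class contains only nodes of
weight $\kappa$, and this class carries the histogram through the pooling layer.

Condition~1 is weaker than a difference of sums. It makes no assumption on the first $L$ layers, which may
be more powerful than the WL test. Condition~2(a) imposes one equation per component, where~\cite{bl}
imposes one per node. In Condition~2(b), the difference of the distributions follows from Condition~1 when
$N=M$. When $N\ne M$, it can be enforced by appending the number of nodes to the features. For $D=0$ we can
take $R=0$. The block is then a node-wise map that turns different multisets into different sums, and we are
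back to the theorem of Bianchi and Lachi.

The existence of separating blocks, also for continuous features, is an application of the finite witness
theorem of Amir et al.~\cite{amir}. The proof, in Appendix~\ref{apx:gin}, follows their method.

\begin{prop}\label{prop:gin}
Let $\sigma:\R\to\R$ be analytic and not a polynomial, and let $R,m\ge0$. Consider either
\begin{enumerate}
\item[\textup{(A)}] all graphs with at most $n$ nodes and features in $\R^F$, with $H\ge2(nF+m)+1$; or
\item[\textup{(B)}] all graphs with features in a fixed countable subset of $\R^F$, with $H\ge 2m+1$.
\end{enumerate}
For Lebesgue-almost every choice of parameters, the block~\eqref{eq:gin} is $m$-separating on all these
graphs, and on each of them some output channel takes distinct values on distinct round-$R$ colors.
\end{prop}

With countable features, one block of width $4D+1$ and depth $\rho(\Delta,D)$ thus serves graphs of all
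sizes and all operators in Th.~\ref{thm:main}. If the first $L$ layers are also chosen by
Prop.~\ref{prop:gin}, Condition~1 holds for every pair that the WL test distinguishes in $L$ rounds.

On connected graphs we can remove the conditions on \SEL{} altogether and allow nonlinear reductions.

\begin{cor}\label{cor:any}
Let $\G_1$ and $\G_2$ be connected graphs with at most $n$ nodes each and diameter at most $\Delta$, whose
features $\X^L$ and $\Y^L$ have different distributions. Let $R\ge\rho(\Delta,n)$. Then the WL test started
from these features gives the two graphs no common color at round $R$.

Suppose further that a block of $R$ MP layers has both properties of Prop.~\ref{prop:gin}, with $m=2n$, on
the disjoint union of the graphs. Then $\X_P$ is not a row permutation of $\Y_P$ in either of these cases:
\begin{enumerate}
\item[\textup{(i)}] $\X_P=\Sb^\top\X^{L+R}\neq0$ and $\Y_P=\Tb^\top\Y^{L+R}$, for any real matrices $\Sb$ and
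$\Tb$;
\item[\textup{(ii)}] every entry of $\X_P$ and of $\Y_P$ occurs in the same column of $\X^{L+R}$ and of
$\Y^{L+R}$, respectively, as with max and min reductions.
\end{enumerate}
\end{cor}

\subsection{Consequences for existing pooling operators}

\paragraph{Dense operators}
DiffPool~\cite{diffpool} and MinCutPool~\cite{mincut} normalize each row of $\Sb$. They have defect $0$ and
are already covered by~\cite{bl}. With the additional depth of Th.~\ref{thm:main}, one normalization per
component is enough.

\paragraph{Operators that select nodes}
In Top-$k$~\cite{topk}, SAGPool~\cite{sag}, ASAPool~\cite{asap} and PanPool~\cite{pan}, each pooled feature
is a linear combination of node features, with coefficients that depend on the data. Once the scores are
absorbed into $\Sb$, Cor.~\ref{cor:any}(i) applies whenever the output is nonzero. It does so for every
pooling ratio and every scoring function, including a random one. If the selected features are not rescaled
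and at most $D$ nodes are dropped, Th.~\ref{thm:main} lowers the depth to $\rho(\Delta,D)$. On disconnected
graphs, an operator that gives each component a nonzero total weight can be rescaled, component by
component, to satisfy Condition~2(a).

This is consistent with the counterexample for Top-$k$ in~\cite{bl}, where pooling acts directly on the
given features. Bianchi and Lachi also noticed in their experiments that, after enough MP layers, a single
node could carry the class of the graph. Cor.~\ref{cor:any} gives a depth at which every node of a connected
graph does so.

\paragraph{Operators that merge nodes}
Graclus pooling is usually combined with a max reduction~\cite{defferrard}, which had to be replaced by a sum
in~\cite{bl}. Cor.~\ref{cor:any}(ii) covers the original version. ECPool~\cite{ecpool} multiplies each
supernode by an edge score, so its node weights are in general unequal. It is covered by
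Cor.~\ref{cor:any}(i), as are mean reductions.

\section{Optimality of the conditions}

\subsection{The number of layers}
The depth in Th.~\ref{thm:main} cannot be lowered by more than a constant factor, even for operators that
only drop nodes.

\begin{thm}\label{thm:lower}
For all integers $\Delta\ge2$ and $D\ge1$ there are two connected graphs with the following properties. They
have the same number $N$ of nodes, diameter at most $\Delta$, and features in $\{-1,0,1\}$ with different
sums. For every $R\le\rho(\Delta,D)/1000$, one can select the same number $K\ge\max\{1,N-D\}$ of nodes in
each graph so that every block of $R$ MP layers gives the two selections the same multiset of features.
\end{thm}

The proof is in Appendix~\ref{apx:lower}. With $L=0$, these selections have defect at most $D$ and satisfy
Conditions~1, 2(a), 2(b) and~3. Only depth is missing. The required depth therefore jumps from $0$ to order
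$\Delta$ as soon as one node may be dropped, and then grows with the logarithm of $D/\Delta$.

\subsection{The weights of the components}
Some condition on the weights is needed at any depth. Call two connected graphs \emph{similar} if their WL
colors have the same distribution at every round. For example, all cycles with one constant feature are
similar.

\begin{thm}\label{thm:iff}
Fix two graphs with features and a real number $\mu(C)$ for each of their components $C$. Let \RED{} be as
in Condition~3. The following are equivalent.
\begin{enumerate}
\item[\textup{(i)}] There is a block of MP layers after which the multisets of pooled features differ, for all
$K$ and all $\Sb,\Tb$ that give each component $C$ total weight $\mu(C)$.
\item[\textup{(ii)}] For some similarity class, the sum of $\mu$ over its components in $\G_1$ differs from the
sum over its components in $\G_2$.
\end{enumerate}
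\end{thm}

The proof is in Appendix~\ref{apx:iff}. The theorem explains the form of Condition~2(a). Suppose that the
total weight of a component is a positive rational number $\mu(n)$ that depends only on its size $n$, and
that $\mu(a)/a\ne\mu(b)/b$ for some $a,b\ge3$. Choose positive integers with $p\mu(a)=q\mu(b)$. Then $p$
cycles of length $a$ and $q$ cycles of length $b$, all with the same constant feature, violate~(ii). Yet they
are WL-distinguishable, because $pa\ne qb$. Among such rules, only those with $\mu(n)=\lambda n$ for all
$n\ge3$ can guarantee expressiveness.

\section{Conclusions}
Whether a pooling operator is expressive depends on the depth of the network in front of it. If $D\ge1$
nodes may be dropped or reweighted, the necessary and sufficient number of additional MP layers is
$\Theta(\Delta\log(2+D/\Delta))$. At that depth, the node-by-node condition of Bianchi and Lachi can be
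replaced by a condition on whole components.

The results have limitations. They concern exact separation in real arithmetic, and say nothing about margins
or training; we report no experiments. Prop.~\ref{prop:gin} requires an analytic activation and a width that
grows with the defect. The constants in the upper and lower bounds are far apart. Finally, the lower bound
applies to local layers of the form~\eqref{eq:mp}, not to layers with global aggregation, and its logarithmic
factor is obtained on graphs of large degree.

\newpage
\appendix

\section{Proof of Theorem~\ref{thm:main} and Corollary~\ref{cor:any}}\label{apx:main}
In this appendix the round-$0$ colors are the rows of $\X^L$ and $\Y^L$. The two lemmas use them only as
labels. We identify a component with its set of nodes, and write $[\,\cdot\,]$ for the indicator of a
statement.

The first lemma adapts a procedure for counting the nodes of a static anonymous network with a
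leader~\cite{mcs}. Here a whole color class plays the role of the leader.

\begin{lem}\label{lem:route}
Let $\Delta\ge1$ and let $a$ be a color of round $t$. There is a function $\phi_a$ such that every connected
graph $C$ of diameter at most $\Delta$ in which $a$ occurs satisfies
\begin{equation}\label{eq:route}
h(C)=\sum_{v\in C:\;c^t(v)=a}\phi_a\big(c^{t+2\Delta}(v)\big).
\end{equation}
\end{lem}

\begin{proof}
Let $\delta(v)\le\Delta$ be the distance from $v$ to the nearest node of color $a$. If $\delta(v)\ge1$, let
$d(v)\ge1$ be the number of neighbors $u$ with $\delta(u)=\delta(v)-1$. By (F1), $c^{t+j}(u)$ determines
whether $\delta(u)\le j$. Hence $c^{t+\Delta}(v)$ determines $\delta(v)$. It also determines $d(v)$, because it
contains the multiset of round-$(t+\Delta-1)$ colors of the neighbors and $\delta(v)-1\le\Delta-1$.

Let each node pass what it holds, in equal shares, to its neighbors closer to color $a$:
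\[
g_0(v)=h(\{v\}),\qquad
g_{s+1}(v)=[\delta(v)=0]\,g_s(v)+\sum_{u\in\Nb(v):\;\delta(u)=\delta(v)+1}\frac{g_s(u)}{d(u)} .
\]
Each step preserves the total, so $\sum_vg_s(v)=h(C)$. By induction on $s\le\Delta$, we have $g_s(v)=0$
whenever $\delta(v)>\Delta-s$. Thus $g_\Delta$ vanishes outside the nodes of color $a$. Also by induction,
$g_s(v)$ is a function of $c^{t+\Delta+s}(v)$, and this function does not depend on $C$. For $s=\Delta$ it is
the required $\phi_a$.
\end{proof}

In the second lemma, the idea of reading proportions off classes that do not split comes from history
trees~\cite{dlv,viglietta}, where it is applied at a round in which no class splits.
Lemma~\ref{lem:route} lets us work with one such class. The count by doubling parallels~\cite{hendrickx}.

\begin{lem}\label{lem:double}
Let $D\ge1$, $R\ge\rho(\Delta,D)$ and $t=R-2\Delta$. Consider a graph whose components have diameter at most
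$\Delta$. Put two components in the same \emph{group} if they have the same set of round-$t$ colors. Then:
\begin{enumerate}
\item[\textup{(i)}] different groups have no common color at round $R$;
\item[\textup{(ii)}] a group whose components do not all have the same feature distribution has more than $2D$
colors at round $t$.
\end{enumerate}
\end{lem}

\begin{proof}
Since $R\ge t+\Delta$, the color $c^R(v)$ determines the set of round-$t$ colors of the component of $v$, by
(F1). This proves~(i).

For~(ii), let $p_s$ be the number of round-$s$ colors in the group. This number is nondecreasing in $s$. Let
$a$ be a color of the group at a round $s\le t$. It occurs in every component of the group. If all nodes of
color $a$ in the group had the same color $b$ at round $s+2\Delta$, then by~\eqref{eq:route} the histogram of
every component would be a positive multiple of $\phi_a(b)$. All the feature distributions would be equal,
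contrary to the hypothesis. So every such class splits, and
\[
p_{s+2\Delta}\ge2p_s\qquad(0\le s\le t).
\]
By (F3), applied to the union of the components of the group, this also forces $p_{s+1}>p_s$ for $s\le t$.
Let $j=\lceil\log_2\max\{1,D/\Delta\}\rceil$, so that $t\ge2\Delta+2\Delta j$. Then $p_{2\Delta}>2\Delta$, and
\[
p_t\ge2^jp_{2\Delta}>2^j\cdot2\Delta\ge2D .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\kappa$ be as in the definition of the defect. On the disjoint union of the two graphs, set
\[
w_v=\frac1\kappa\sum_j\Sb_{vj}\quad(v\in\V_1),\qquad w_v=-\frac1\kappa\sum_j\Tb_{vj}\quad(v\in\V_2).
\]
Apart from at most $2D$ \emph{exceptional} nodes, $w$ equals $1$ on $\V_1$ and $-1$ on $\V_2$. Suppose that
$\sum_j\x_{P_j}=\sum_j\y_{P_j}$. By Condition~3 this says that $\sum_vw_v\z_v^R=0$, where $\z_v^R$ is the
output of the block. Since the block is $2D$-separating,
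\begin{equation}\label{eq:zero}
\sum_{v:\;c^R(v)=b}w_v=0\qquad\text{for every round-$R$ color }b.
\end{equation}
If $D=0$, every round-$R$ color has the same multiplicity in both graphs. So has every round-$0$ color, which
contradicts Condition~1.

Let $D\ge1$ and form the groups of Lemma~\ref{lem:double}. Consider one group, with nodes $A_1\subseteq\V_1$
and $A_2\subseteq\V_2$. By Lemma~\ref{lem:double}(i) it is a union of round-$R$ color classes, so
\begin{equation}\label{eq:group}
\sum_{v\in A_1\cup A_2}w_v=0 .
\end{equation}
Call the group \emph{uniform} if all its components have the same feature distribution.

We claim that $h(A_1)=h(A_2)$ if the group is not uniform. By Lemma~\ref{lem:double}(ii), some round-$t$
color $a$ of the group is carried by no exceptional node. By~\eqref{eq:zero} and Lemma~\ref{lem:double}(i),
each round-$R$ color that refines $a$ has the same multiplicity in $A_1$ and in $A_2$. The color $a$ occurs in
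every component of the group. Summing~\eqref{eq:route} over the components in $A_1$ and over those in $A_2$
therefore gives the same result, which proves the claim.

Assume Condition~2(a). Then~\eqref{eq:group} reads $(\lambda/\kappa)(|A_1|-|A_2|)=0$, so $|A_1|=|A_2|$. Hence
$h(A_1)=h(A_2)$ for the uniform groups too. Summing over all groups gives $h(\V_1)=h(\V_2)$, which contradicts
Condition~1.

Assume Condition~2(b). The graph $\G_1$ is not a group by itself, since~\eqref{eq:group} would make its total
weight zero. So $\G_1$ and $\G_2$ form a single group, which is not uniform. The claim gives
$h(\V_1)=h(\V_2)$, again contradicting Condition~1.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:any}]
Apply Lemma~\ref{lem:double} with $D=n$ to the disjoint union. If the two graphs formed one group, it would
have more than $2n$ colors on at most $2n$ nodes. So they form different groups and share no round-$R$ color.

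In case~(i), suppose that $\x_{P_j}=\y_{P_{j'}}$. Let $w$ be column $j$ of $\Sb$ on $\V_1$, and column $j'$ of
$-\Tb$ on $\V_2$. It has at most $2n$ entries, so it sums to zero on each round-$R$ color class. Each class
lies in one graph and, by (F2), has a single feature vector. Therefore $\x_{P_j}=0$. It follows that a nonzero
row of $\X_P$ is not a row of $\Y_P$.

In case~(ii), take a channel with distinct values on distinct colors. Its values on $\G_1$ and on $\G_2$ form
disjoint sets, so every row of $\X_P$ differs from every row of $\Y_P$ in that channel.
\end{proof}

\section{Proof of Proposition~\ref{prop:gin}}\label{apx:gin}
We use the following case of the finite witness theorem~\cite[Th.~3.4]{amir}. Let $\mathbb M$ be a countable
union of affine sets of dimension at most $p$ in a Euclidean space, and let $f:\mathbb M\times\R^d\to\R$ be
analytic. For almost every $(\theta_1,\dots,\theta_{2p+1})$, any $\xi,\xi'\in\mathbb M$ with
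$f(\xi;\theta_i)=f(\xi';\theta_i)$ for all $i$ satisfy $f(\xi;\theta)=f(\xi';\theta)$ for all $\theta$.

Given an analytic $g:\R^p\times\R^d\to\R$, apply this to $\mathbb M=\{0,1\}\times\R^p$ and
$f((s,\xi);\theta)=s\,g(\xi;\theta)$, comparing $(1,\xi)$ with $(0,\xi)$. For $H\ge2p+1$, almost every
$(\theta_1,\dots,\theta_H)$ then satisfies, for all $\xi\in\R^p$,
\begin{equation}\label{eq:fwt}
g(\xi;\theta_1)=\dots=g(\xi;\theta_H)=0\quad\Longrightarrow\quad g(\xi;\cdot)\equiv0 .
\end{equation}

We also use that, for finitely many distinct vectors $\rb_i$, the functions
$(\ab,b)\mapsto\sigma(\ab\cdot\rb_i+b)$ are linearly independent. To see this, take a vanishing combination
with coefficients $\gamma_i$, and fix $\ab$ such that the numbers $\ab\cdot\rb_i$ are distinct. Replace $\ab$
by $\tau\ab$ and differentiate $j$ times at $\tau=0$. This gives
$\sigma^{(j)}(b)\sum_i\gamma_i(\ab\cdot\rb_i)^j=0$ for all $b$ and all $j\ge0$. No derivative of $\sigma$
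vanishes identically, so the Vandermonde determinant shows that all $\gamma_i$ are zero.

\begin{proof}[Proof of Proposition~\ref{prop:gin}]
We prove both properties for the layers $l=0,\dots,R$ in turn, with the parameters of the earlier layers
fixed so that the properties hold there. Write $\z_v^l=\sigma(\mathbf W^l\rb_v+\mathbf b^l)$, and let
$\theta_1,\dots,\theta_H$ be the rows of $(\mathbf W^l,\mathbf b^l)$.

First, $\rb_v=\rb_{v'}$ if and only if $c^l(v)=c^l(v')$. This is clear for $l=0$. For $l\ge1$, one direction
is (F2). For the other, $\rb_v=\rb_{v'}$ is a relation with rational coefficients among the vectors
$\z_u^{l-1}$. By induction, for each round-$(l-1)$ color $a$ the number
\[
\tfrac32\,[c^{l-1}(v)=a]+|\{u\in\Nb(v):c^{l-1}(u)=a\}|
\]
is unchanged when $v$ is replaced by $v'$. The fractional parts show that $c^{l-1}(v)=c^{l-1}(v')$, and then
the neighbor counts agree as well.

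Now fix the nodes and edges of the graph, a set of at most $m$ nodes, and rational values of $w$ outside this
set. In case~(B), also fix the features. There are countably many such choices. The remaining data form a
vector $\xi\in\R^p$, with $p\le nF+m$ in case~(A) and $p\le m$ in case~(B). Apply~\eqref{eq:fwt} to the
analytic function
\[
g(\xi;\ab,b)=\sum_vw_v\,\sigma(\ab\cdot\rb_v+b).
\]
If $\sum_vw_v\z_v^l=0$, then $g(\xi;\cdot)\equiv0$. By linear independence, $w$ sums to zero on each round-$l$
color class.

For the second property, apply~\eqref{eq:fwt}, for every set $E$ of pairs of nodes, to
\[
g_E(\xi;\ab,b)=\prod_{(v,v')\in E}\big(\sigma(\ab\cdot\rb_v+b)-\sigma(\ab\cdot\rb_{v'}+b)\big).
\]
Given the features, let $E$ consist of the pairs with different round-$l$ colors. Every factor is then a
nonzero analytic function of $(\ab,b)$, and so is the product. Hence $g_E(\xi;\theta_i)\neq0$ for some $i$,
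and channel $i$ is as required.

At each layer we have excluded countably many null sets. It remains to pass to all parameters jointly. The
color classes depend only on the edges and on which input features are equal. So the set of parameters for
which a property fails is a countable union of projections of sets defined by finitely many continuous
equations and non-equations. It is therefore $\sigma$-compact, hence measurable, and it is null by Fubini's
theorem.
\end{proof}

\section{Proof of Theorem~\ref{thm:lower}}\label{apx:lower}
We first obtain the logarithmic factor at diameter $2$, and then multiply it by $\Delta$ by subdividing edges.
The nodes are indexed by words, and the two graphs differ in the last letter of the words. An edge may change
all other letters at once, which keeps the diameter small. Nevertheless, a node learns only three more letters
of its word per round. The edges come from a standard Markov chain, the alternating heat-bath dynamics of the
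Widom--Rowlinson model on a path.

\begin{lem}\label{lem:words}
Let $r\ge0$ and $k=3r+2$. There are regular graphs $\B_{+1}$ and $\B_{-1}$ of the same degree, with the same
number $N_0\le2^{7k+2}$ of nodes and diameter at most $2$, with features in $\{-1,0,1\}$ that have different
sums, and with the same set of colors at round $r$.
\end{lem}

\begin{proof}
\emph{The words.} For $b=\pm1$, let $\Omega_b$ be the set of words $\alpha=\alpha_0\dots\alpha_k$ over
$\{-1,0,1\}$ with $\alpha_k=b$ and $|\alpha_i-\alpha_{i+1}|\le1$ for all $i<k$. Changing all signs shows that
$|\Omega_{+1}|=|\Omega_{-1}|\le3^k$. For each letter $a$, the letters within distance $1$ of $a$ sum to $a$.
Summing over $\alpha_0,\dots,\alpha_{k-1}$ in this order gives
\begin{equation}\label{eq:bias}
\sum_{\alpha\in\Omega_b}\alpha_0=b .
\end{equation}

\emph{The chain.} For $p\in\{0,1\}$, let $P_p$ be the following transition matrix on $\Omega_b$.
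Independently at each position $i<k$ with $i\equiv p\pmod2$, the letter is replaced by a uniform choice among
the letters compatible with the adjacent ones. There are one, two or three choices, and $0$ is always among
them. The result is uniform among the words that agree with the current one at the positions not resampled, so
$P_p$ is symmetric. The matrix $P=P_0P_1P_0$ is thus symmetric and stochastic. It has three further
properties.
\begin{enumerate}
\item[(a)] Its entries are integer multiples of $1/Q$, where $Q=6^{2k}$. Indeed, the three steps make at most
$2k$ choices in total.
\item[(b)] Its entries are positive. To go from $\alpha$ to $\beta$, set the even positions below $k$ to $0$,
then copy the odd positions from $\beta$, and then the even ones.
\item[(c)] If $j+3<k$ and $\beta$ is drawn from $P(\alpha,\cdot)$, the law of $\beta_0\dots\beta_j$ depends
only on $\alpha_0\dots\alpha_{j+3}$, and not on $b$. Indeed, in one step the law of a new prefix depends only
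on the old prefix that is one letter longer.
\end{enumerate}

\emph{The graphs.} The nodes of $\B_b$ are the triples
$(\alpha,e,i)\in\Omega_b\times\{0,1\}\times\mathbb Z_{2Q}$. We say that such a node \emph{lies over} $\alpha$,
and we give it the feature $\alpha_0$. Nodes with the same $(\alpha,e)$ form a clique. For
$(\alpha,e)\ne(\beta,e')$, join $(\alpha,e,i)$ to $(\beta,e',j)$ if $(i+j)\bmod 2Q$ lies in
$\{0,\dots,\omega-1\}$, where
\[
\omega=\begin{cases}Q\,P(\alpha,\beta)&\text{if }\alpha\ne\beta,\\
2Q\,P(\alpha,\alpha)&\text{if }\alpha=\beta.\end{cases}
\]
The rule is symmetric. By (a) and (b), $\omega$ is an integer with $1\le\omega\le2Q$. Every node thus has a
neighbor in each of the other cliques, and the diameter is at most $2$. A node over $\alpha$ has exactly
\begin{equation}\label{eq:count}
2Q\,P(\alpha,\beta)+(2Q-1)[\alpha=\beta]
\end{equation}
neighbors over $\beta$, so its degree is $4Q-1$. The number of nodes is
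$N_0=4Q|\Omega_b|\le4\cdot108^k\le2^{7k+2}$. By~\eqref{eq:bias}, the features sum to $4Qb$.

\emph{The colors.} We claim that, for $t\le r$, the round-$t$ color of a node over $\alpha$ is a function of
$\alpha_0\dots\alpha_{3t}$, and that the function is the same in both graphs. This holds for $t=0$. Assume it
for some $t<r$. By~\eqref{eq:count} and~(c), the number of neighbors that lie over words with a given prefix
$\beta_0\dots\beta_{3t}$ depends only on $\alpha_0\dots\alpha_{3t+3}$. This proves the claim for $t+1$.
Finally, the same prefixes $\alpha_0\dots\alpha_{3r}$ occur in $\Omega_{+1}$ and in $\Omega_{-1}$, because each
can be completed by the letters $0,b$.
\end{proof}

\begin{lem}\label{lem:sub}
Let $q\ge0$ and $\ell\ge1$. Take the graphs of Lemma~\ref{lem:words} with $r=q+1$, and replace each edge by a
path of length $\ell$ whose new nodes have feature $0$. The resulting graphs have the same number
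$N\le\ell\,2^{42q+74}$ of nodes, diameter at most $2\ell+2\lfloor\ell/2\rfloor$, different feature sums, and
the same set of colors at round $\ell q$.
\end{lem}

\begin{proof}
The graphs $\B_{\pm1}$ have equally many nodes and edges, and $N\le\ell N_0^2\le\ell\,2^{14k+4}$ with
$k=3q+5$. The feature sums do not change. Every node is within distance $\lfloor\ell/2\rfloor$ of an old node,
which gives the diameter. For the colors we may assume that $\ell\ge2$.

Let $c^j$ denote the colors before subdivision. For an old node $u$ and an integer $s>-\ell$, put
$\eta_s(u)=c^{\lceil s/\ell\rceil}(u)$. Note that $\eta_s(u)$ determines $\eta_{s'}(u)$ for $s'\le s$. We claim
that, after subdivision and through the same functions in both graphs,
\begin{itemize}
\item the round-$t$ color of an old node $u$ is determined by $\eta_t(u)$;
\item for $0<i<\ell$, the round-$t$ color of the node at distance $i$ from $u$ on the path that replaces the
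edge $uv$ is determined by $\big(i,\eta_{t-i}(u),\eta_{t-\ell+i}(v)\big)$.
\end{itemize}
This is clear for $t=0$. Assume it for $t$. For a new node, the triple
$(i,\eta_{t+1-i}(u),\eta_{t+1-\ell+i}(v))$ determines the round-$t$ colors of the node and of its two
neighbors. This includes the neighbor $u$ when $i=1$, and the neighbor $v$ when $i=\ell-1$. For an old node
$u$, the round-$t$ colors of its neighbors are determined by $\eta_{t-1}(u)$ and by the multiset of the
$\eta_{t+1-\ell}(v)$ over its former neighbors $v$. Since
$\lceil(t+1-\ell)/\ell\rceil=\lceil(t+1)/\ell\rceil-1$, the color $\eta_{t+1}(u)$ determines this multiset, as
well as $\eta_t(u)$ and $\eta_{t-1}(u)$. The claim follows for $t+1$.

At $t=\ell q$, the set of colors is therefore determined by the set of pairs $(c^q(u),c^q(v))$ over adjacent
nodes $u,v$ of $\B_b$. This set is determined by the set of round-$(q+1)$ colors of $\B_b$, which does not
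depend on $b$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $y=\log_2\max\{1,D/\Delta\}$. By~\eqref{eq:rho}, $R\le\Delta(3+y)/500$. By (F2), it is enough to select
nodes with the same multiset of round-$R$ colors.

\emph{Case $y\le247$.} Here $2R\le\Delta$. Let $\G_1$ be a cycle with a run of $\Delta+1$ features $+1$
followed by a run of $\Delta$ features $-1$, and let $\G_2$ have the opposite features. Both have diameter
$\Delta$, and their feature sums are $1$ and $-1$. The round-$R$ color of a node is determined by the window of
$2R+1\le\Delta+1$ features centered on it, up to reflection. Such a window contains at most one change of
sign. For each sign and each $i\in\{1,\dots,R\}$, both graphs have exactly two nodes of that sign at distance
$i$ from the opposite run, and all these nodes have the same color. The other nodes have constant windows.
There are $\Delta+1-2R\ge1$ of them in the long run and $\Delta-2R$ in the short run. Dropping one of them from
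the long run of each graph leaves equal multisets of colors, with $K=N-1$.

\emph{Case $y>247$.} Apply Lemma~\ref{lem:sub} with
\[
\ell=\max\{1,\lfloor\Delta/3\rfloor\},\qquad q=\lfloor(y-74)/42\rfloor .
\]
Then $\Delta/5\le\ell\le\Delta$, the diameter is at most $\Delta$, and $N\le\ell\,2^y\le D$. Moreover,
\[
\ell q\ge\frac{\Delta(y-116)}{210}\ge\frac{\Delta(3+y)}{500}\ge R,
\]
where the middle inequality holds for all $y\ge203$. So the two graphs have a common color at round $R$.
Select one node of this color in each, with $K=1$.
\end{proof}

\section{Proof of Theorem~\ref{thm:iff}}\label{apx:iff}
\begin{proof}
Suppose that (ii) fails. Take $K=1$ and give each node of a component $C$ the weight $\mu(C)/|C|$. For any
block, the pooled feature is $\sum_C\mu(C)\bar\z_C$, where $\bar\z_C$ is the mean output on $C$. By (F2),
$\bar\z_C$ depends only on the similarity class of $C$. The pooled features of the two graphs are therefore
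equal, and (i) fails.

Suppose that (ii) holds, and let $n$ be the total number of nodes. Color distributions that differ at one
round differ at all later rounds. So there is an $L$ such that any two components that are not similar have
different color distributions at round $L$. Let $R=\rho(n,n)$. Apply the first statement of
Cor.~\ref{cor:any}, with the round-$L$ colors as labels. It shows that components that are not similar share no
color at round $L+R$. Hence the nodes of each similarity class form a union of color classes of that round.

By Prop.~\ref{prop:gin}, there is a block of $L+R$ layers that is $n$-separating on the disjoint union. Let
$w$ be the node weights on $\V_1$ and their negatives on $\V_2$. If the multisets of pooled features were
equal, their sums would be equal, and $w$ would sum to zero on every color class. It would then sum to zero on
every similarity class, contradicting~(ii).
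\end{proof}

\end{document}
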